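\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Pib}{\overline{\Pi}}
\newcommand{\dto}{\stackrel{\mathcal{D}}{\rightarrow}}
\newcommand{\deq}{\stackrel{\mathcal{D}}{=}}

\title{Minimizers of convex $U$-processes:\\ all limit laws without a finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferger characterized the distributional convergence of minimizers of convex $U$-processes on the line when the score has a finite variance. The limits then form Smirnov's four classes. We solve the problem without that assumption. For ordinary $M$-estimators nothing replaces it. For kernels of higher degree we need only a moment of order $4/3$ of the non-linear part of the score, and this order cannot be lowered. The non-constant limits turn out to be exactly the signed powers of strictly stable laws of index in $[1,2]$, a family of log-stable laws, and a family of two-point laws. For each class we give necessary and sufficient conditions for convergence. We assume no regularity of the tails or of the normalizing sequence. The main step shows that a limit with more than two values forces the linear part of the score into the domain of attraction of a stable law.
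\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ random elements of a measurable space $S$, let $l\in\mathbb N$, and write $\X=(X_1,\ldots,X_l)$. Suppose that $h:S^l\times\R\to\R$ is symmetric and measurable in its first argument, and convex and coercive in its second. Throughout, $m_n$ is an arbitrary measurable minimizer of
\[
 U_n(t)=\binom nl^{-1}\sum_{1\le i_1<\ldots<i_l\le n}h(X_{i_1},\ldots,X_{i_l},t),\qquad t\in\R .
\]
With $D^\pm$ denoting the one-sided derivatives in $t$, and for a fixed real $m$, put
\[
 V(t)=\E[D^+h(\X,t)],\qquad K=D^+h(\cdot,m),\qquad K_1(x)=\E[K(x,X_2,\ldots,X_l)].
\]
We call $K$ the \emph{score}. Ferger \cite{Ferger} works with the following assumptions.
\begin{itemize}
\item[(A0)] $\E|D^\pm h(\X,t)|<\infty$ for all $t$.
\item[(A1)] $V(m-)=0=V(m)$.
\item[(A2)] $\E[K(\X)^2]<\infty$.
\item[(A3)] $\zeta:=\E[K_1(X_1)^2]>0$.
\item[(A4)] $D^+h(\X,m+t)-K(\X)$ is square integrable for some $t<0$ and for some $t>0$.
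\end{itemize}
Let $a_n>0$ and $a_n\to0$. His Theorem 1 says that
\begin{equation}\label{conv}
 \frac{m_n-m}{a_n}\dto Y
\end{equation}
holds for some, possibly extended, random variable $Y$ exactly when $\sqrt n\,V(m+a_nx)$ converges in $\Rb=[-\infty,\infty]$ on a dense set. It also says that a real limit other than $0$ lies in one of the four classes that Smirnov \cite{Smirnov} found for sample quantiles.

Condition (A2) excludes heavy-tailed scores. We replace it by
\begin{itemize}
\item[(A2$^*$)] $\E\big|K(\X)-\sum_{i=1}^lK_1(X_i)\big|^{4/3}<\infty$,
\end{itemize}
and we allow $\zeta=\infty$ in (A3). Condition (A2$^*$) follows from (A2), and \emph{for $l=1$ it is void}. Define
\[
 \xi_i=-lK_1(X_i),\qquad M_n=\frac1n\sum_{i=1}^n\xi_i,\qquad Q(b)=\E[1\wedge(\xi/b)^2]\quad(b>0),
\]
where $\xi=\xi_1$, and let $Q(0)=\PP(\xi\ne0)$. The law of $\xi$ can be any non-degenerate law with mean zero. We write $Z^\pm$ for the positive and negative parts of $Z$, and $x/0=\infty$ for $x>0$. Stable laws are understood to be non-degenerate.

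\begin{theorem}\label{thm1}
Assume (A0), (A1), (A2$^*$), (A3) and (A4). Let $a_n\to0$ be positive and let $Y$ be a non-constant real random variable. Then \eqref{conv} holds if and only if one of the following three mutually exclusive conditions is met.
\begin{itemize}
\item[\textbf{(I)}] There are $\beta_n>0$, a strictly stable variable $Z$ of index $p\in[1,2]$, an $\alpha>0$, and $r_+,r_-\ge0$ not both zero, such that
\[
 \frac{M_n}{\beta_n}\dto Z,\qquad \frac{V(m\pm a_nx)}{\beta_n}\to\pm\Big(\frac x{r_\pm}\Big)^\alpha\quad\forall\,x>0,
\]
and $Y\deq r_+(Z^+)^{1/\alpha}-r_-(Z^-)^{1/\alpha}$.

\item[\textbf{(II)}] There are a sign $\varepsilon\in\{-1,1\}$, constants $\mu_n\in\R$ and $\beta_n>0$, and a $1$-stable variable $Z$ whose L\'evy density $q_\pm x^{-2}$ on $\{\pm x>0\}$ has $q_+\le q_-$, such that
\[
 \frac{\varepsilon M_n-\mu_n}{\beta_n}\dto Z,\qquad
 \frac{\varepsilon V(m+\varepsilon a_nx)-\mu_n}{\beta_n}\to\log x\quad\forall\,x>0,
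\]
and $Y\deq\varepsilon e^Z$.

\item[\textbf{(III)}] There are $\rho\in(0,1)$ and $r_+,r_-\ge0$ not both zero, such that
\[
 \PP(M_n\le0)\to\rho,\qquad
 nQ\big(n|V(m\pm a_nx)|\big)\to\begin{cases}\infty,&0<x<r_\pm,\\0,&x>r_\pm,\end{cases}
\]
and $\PP(Y=-r_-)=\rho=1-\PP(Y=r_+)$.
\end{itemize}
Every law of $Y$ named in (I)--(III) occurs, already for $l=1$.
\end{theorem}

Under (A2) the variable $Z$ is normal, (II) is impossible, $\rho=1/2$, and $Q(b)\sim l^2\zeta/b^2$. Then (I) gives Ferger's classes 1--3 and (III) gives his class 4. The rest of his theorem, on defective and constant limits, follows from Proposition \ref{reduce} below and the central limit theorem. The log-stable class (II) has no counterpart in Smirnov's list. The first requirement in (III) is the strong form of Spitzer's condition \cite{Spitzer}. It holds for every symmetric $\xi$, however irregular its tails are.

The difficult part of Theorem \ref{thm1} is necessity. Roughly speaking $m_n$ behaves like $V^{-1}(M_n)$, and one has to exclude that a non-linear map $V^{-1}$ compensates for irregular behaviour of $M_n$. The next theorem does this, using information from one half-line only.

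\begin{theorem}\label{thm2}
Let $M_n$ be the sample means of i.i.d.\ copies of a non-degenerate variable $\xi$ with mean zero. Let $v:\R\to\R$ be non-decreasing, let $c_n\to-\infty$, and let $G$ be non-increasing and right continuous with $G(\infty)=0$. Suppose that
\begin{equation}\label{H}
 \PP\big(M_n>v(c_n+u)\big)\to G(u)\quad\text{at all continuity points $u$ of }G .
\end{equation}
If $G$ takes at least two values in $(0,1)$, then $\xi$ lies in the domain of attraction of a stable law of index $p\in[1,2]$.
\end{theorem}

Asymptotic normality of convex $M$-estimators goes back to Huber \cite{Huber}. See Hjort and Pollard \cite{HP} for a general treatment, Bose \cite{Bose} for $U$-processes, and Brunel \cite{Brunel} for constrained problems. Knight \cite{Knight} obtains limits of Smirnov's kind in $L_1$-regression. Infinite variances are treated by Davis, Knight and Liu \cite{DKL} for autoregressions, by Arcones \cite{Arcones} for general $M$-estimators, and by Holzmann and Klar \cite{HK} for expectiles. These three papers give sufficient conditions, with attraction to a stable law among the hypotheses. Here that attraction is a conclusion. That non-linear normalization of sums can produce limits outside the stable theory is known from Darling \cite{Darling}, whose summands are not integrable.

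We follow Smirnov and Ferger in passing from $m_n$ to the sign of $D^+U_n$ and in using convergence of types. The study of all subsequential limits of a random walk originates with Doeblin \cite{Doeblin}. An essential tool in the proof of Theorem \ref{thm2} is Kwa\'snicki's theorem \cite{Kw} that a random walk is determined by its laws on the positive half-line.

Section \ref{s2} derives the equivalence in Theorem \ref{thm1} from Theorem \ref{thm2}, which is proved in Section \ref{s3}. Section \ref{s4} describes the domains of attraction and shows that none is empty. Section \ref{s5} contains examples, two of which show that the exponents in (A2$^*$) and (A4) are best possible. Technical lemmas and the quoted facts (L1)--(L5) on L\'evy processes are in the Appendix.

\section{Proof of Theorem \ref{thm1}}\label{s2}

Put $T_n(y)=\PP(M_n>y)$. Non-integer sample sizes are always rounded down.

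\begin{proposition}\label{reduce}
Under the assumptions of Theorem \ref{thm1}, for every sequence $t_n\to0$,
\[
 \PP(m_n\le m+t_n)-\PP\big(M_n\le V(m+t_n)\big)\to0 .
\]
\end{proposition}

\begin{proof}
By convexity, $\{D^+U_n(t)>0\}\subseteq\{m_n\le t\}\subseteq\{D^+U_n(t)\ge0\}$. Write
\[
 D^+U_n(m+t_n)=V(m+t_n)-M_n+R_n'+R_n'',
\]
where $R_n'$ is the $U$-statistic with kernel $K-\sum_iK_1(x_i)$, and $R''_n$ is the centered $U$-statistic with kernel $J_n=D^+h(\cdot,m+t_n)-K$.

By Hoeffding's decomposition and (A2$^*$), $R'_n$ is a sum of completely degenerate $U$-statistics of degrees $k=2,\ldots,l$ with kernels in $L^{4/3}$. A completely degenerate $U$-statistic of degree $k$ with kernel in $L^r$, $1<r<2$, is $o(n^{k/r-k})$ almost surely \cite{GZ}. Hence $R_n'=o_\PP(n^{-1/2})$.

By (A1), $D^-h(\X,m)=K(\X)$ a.s., so $J_n(\X)\to0$ a.s. Monotonicity and (A4) give a square integrable majorant. Therefore $n\operatorname{Var}R_n''\le l\,\E[J_n(\X)^2]\to0$, by the variance bound in \cite[p.~183]{Serfling}. Now apply Lemma \ref{conc}(b).
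\end{proof}

Let $H$ be the distribution function of $Y$. Then \eqref{conv} is equivalent to
\begin{equation}\label{conv2}
 \PP\big(M_n\le V(m+a_nx)\big)\to H(x)\quad\text{at all continuity points of }H .
\end{equation}
In the rest of this section we use only that $V$ is non-decreasing and continuous at $m$, with $V(m)=0$. By Lemma \ref{conc}, strict and weak inequalities are interchangeable in \eqref{conv2}. So we may \emph{reflect}, that is, replace $\xi$, $V(m+t)$, $Y$ by $-\xi$, $-V(m-t)$, $-Y$.

We need a language for subsequential limits of $M_n$. For $b>0$ let
\[
 \mu(b)=\E[(-b)\vee(\xi\wedge b)],\qquad \nu_b(dx)=\frac{1\wedge x^2}{Q(b)}\,\PP(\xi/b\in dx).
\]
Let $\LL$ be the set of weak limit points, as $b\to\infty$, of the probability measures $\nu_b$ on the compact space $\Rb$. Since $b\mapsto\nu_b$ is continuous, $\LL$ is non-empty, compact and connected.

Given integers $n_j\to\infty$, reals $\mu_j$, and $\beta_j>0$, we always write
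\[
 b_j=n_j\beta_j,\qquad Y_{j,s}=(M_{sn_j}-\mu_j)/\beta_j\quad(s>0).
\]
We call $(n_j,\mu_j,\beta_j)$ a \emph{frame} if $n_jQ(b_j)\nu_{b_j}$ converges weakly to a finite measure $\nu$ on $\Rb$ and $(\mu_j-\mu(b_j))/\beta_j$ converges in $\R$. Then $b_j\to\infty$, and $\nu$ is a non-negative multiple of an element of $\LL$. Each element of $\LL$ comes from a frame, with $n_j=\lfloor 1/Q(b_j)\rfloor$. For a frame put
\[
 \Pi(dx)=\frac{\nu(dx)}{1\wedge x^2}\ \text{ on }\Rb\setminus\{0\},\qquad \Pib(x)=\Pi((x,\infty])\ \ (x>0),\qquad\kappa_\pm=\nu(\{\pm\infty\}).
\]
Lemma \ref{frame} attaches to each frame a L\'evy process $L$ with Gaussian variance $\nu(\{0\})$ and L\'evy measure $\Pi|_\R$. The limits $Y_s$ of $Y_{j,s}$ equal $L_s/s$ unless a jump of size $\pm\infty$ has occurred, and such jumps arrive at rates $\kappa_\pm$.

When \eqref{H} holds, arguments of $G$ are tacitly chosen to be continuity points. By monotonicity, $z_j-c_{n_j}\to u$ implies $T_{n_j}(v(z_j))\to G(u)$.

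\begin{lemma}\label{incr}
Suppose that \eqref{H} holds with a non-constant $G$. Then $c_{n+1}-c_n\to0$, and $c_{sn}-c_n$ is bounded for each rational $s>0$. If $G$ vanishes somewhere, then $c_{sn}-c_n\to0$ for these $s$.
\end{lemma}

\begin{proof}
If $n,n'\to\infty$ and $\liminf T_{n'}(v(c_n+u))>G(u')$, then eventually $v(c_n+u)<v(c_{n'}+u')$, and so $c_n-c_{n'}<u'-u$.

If $|n-n'|=1$, the lower limit equals $G(u)$, by Lemma \ref{conc}(b) and $M_{n+1}-M_n=O_\PP(1/n)$. There are arbitrarily close $u<u'$ with $G(u)>G(u')$, which gives the first claim.

For $k\in\mathbb N$, splitting the sample into $k$ blocks gives $T_n^k\le T_{kn}\le kT_n$. So if $n'=kn$ or $n=kn'$, the lower limit is at least $\min\{G(u)^k,G(u)/k\}$. Take $u$ with $G(u)>0$ and $u'$ large. If $G$ vanishes somewhere, take $u$ and $u'$ close to, and on either side of, its first zero. This settles integer $s$. For $s=k/k'$ note that $k'\lfloor sn\rfloor-kn$ is bounded.
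\end{proof}

In particular, for every $z_j\to-\infty$ there are $n_j\to\infty$ with $c_{n_j}-z_j\to0$. The next two lemmas lead to class (III).

\begin{lemma}\label{edge}
Suppose that $n_j\to\infty$, that $T_{sn_j}(\mu_j)\to1-\rho\in(0,1)$ for all $s\in2^{\mathbb Z}$, and that $T_{n_j}(\mu_j+\beta_j)\to0$. Then $\beta_j>0$ eventually, $Y_{j,1}\to0$ in probability, and $n_jQ(n_j\beta_j)\to0$.
\end{lemma}

\begin{proof}
Positivity is clear. Since $T_{kn}\le kT_n$, we have $\PP(0<Y_{j,s}\le1)\to1-\rho$ for $s=1,2,4,\ldots$ By Lemma \ref{frame}(c), every subsequence contains a frame with $\kappa_\pm=0$. Its process satisfies $L_1\le1$, so by (L2) $L_s=ds-S_s$ with a driftless subordinator $S$. Moreover $\PP(L_s\ge0)\ge1-\rho$ and $\PP(L_s\le0)\ge\rho$ for $s\in2^{\mathbb Z}$. Letting $s\to0$ gives $d=0$. Then $\PP(S_1=0)^s\ge1-\rho$, and $s\to\infty$ gives $S=0$. Thus $L=0$ and $\nu=0$.
\end{proof}

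\begin{lemma}\label{onevalue}
Suppose that \eqref{H} holds, that $v(-\infty)=0$, and that $G$ takes exactly one value $1-\rho$ in $(0,1)$. Then $G=(1-\rho)1_{(-\infty,u^*)}$ for some real $u^*$. Moreover $\PP(M_n\le0)\to\rho$, and $nQ(nv(c_n+u))\to\infty$ for all $u<u^*$.
\end{lemma}

\begin{proof}
There are $-\infty\le u_*<u^*<\infty$ such that $G$ equals $1$ below $u_*$, $1-\rho$ on $(u_*,u^*)$, and $0$ above $u^*$. By Lemma \ref{incr}, $c_{sn}-c_n\to0$ for $s\in2^{\mathbb Z}$. Fix $0<\tau<(u^*-u_*)/2$ and put $D(z)=v(z)-v(z-\tau)$.

Let $z\to-\infty$ and choose $n$ with $z-c_n\to u^*+\tau/2$. Lemma \ref{edge} gives $(M_n-v(z-\tau))/D(z)\to0$ in probability. As $\PP(M_n\le v(z-2\tau))\to\rho>0$, it follows that
\begin{equation}\label{rapid}
 D(z-\tau)/D(z)\to0\qquad(z\to-\infty).
\end{equation}
If $u_*$ were finite, the reflected argument with $z-c_n\to u_*+\tau/2$ would give $D(z+\tau)/D(z)\to0$, contradicting \eqref{rapid}. So $u_*=-\infty$. Since $v(z)=\sum_{i\ge0}D(z-i\tau)$, \eqref{rapid} also shows that $v>0$ and that $v(z+\tau)/v(z)\to\infty$ for every $\tau>0$.

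Let $u<u+\tau<u^*$ and $\beta_n=v(c_n+u)$. Suppose that $nQ(n\beta_n)$ has a bounded subsequence. Along a further subsequence, $(n,\mu(n\beta_n),\beta_n)$ is a frame. By Lemma \ref{frame}(a), for a small $s\in2^{\mathbb Z}$ there are intervals $I_n$ of length $O(\beta_n)$ with $\liminf\PP(M_{sn}\in I_n)>\max\{\rho,1-\rho\}$. Eventually $I_n$ meets both $(-\infty,\beta_n]$ and $(v(c_n+u+\tau),\infty)$. This is impossible, because $v(c_n+u+\tau)/\beta_n\to\infty$.

Hence $nQ(n\beta_n)\to\infty$. Lemma \ref{conc}(a) now gives $\PP(0<M_n\le\beta_n)\to0$, and so $\PP(M_n\le0)\to\rho$.
\end{proof}

\begin{proof}[Proof of the equivalence in Theorem \ref{thm1}]
\emph{Sufficiency.} Under (I) or (II), relation \eqref{conv2} is immediate, since $Z$ has a continuous distribution function. In (II) the half-line $\varepsilon x\le0$ is covered by monotonicity.

Under (III) put $\beta_n=|V(m+a_nx)|$. If $nQ(n\beta_n)\to\infty$, then the left side of \eqref{conv2} tends to $\rho$, by Lemma \ref{conc}(a). If $nQ(n\beta_n)\to0$, then $(n,\mu(n\beta_n),\beta_n)$ is a frame with $\nu=0$, so $M_n/\beta_n$ differs from a deterministic sequence by $o_\PP(1)$. As $0<\rho<1$, that sequence tends to zero. The left side of \eqref{conv2} therefore tends to $1$ if $x>0$ and to $0$ if $x<0$.

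\emph{Necessity.} Relation \eqref{conv2} implies \eqref{H} with
\[
 v(z)=V(m+e^z),\qquad c_n=\log a_n,\qquad G(u)=1-H(e^u).
\]

\textbf{Case 1}: $H$ takes two values in $(0,1)$ on one of the two open half-lines. By reflection let it be $(0,\infty)$. Theorem \ref{thm2} gives $(M_n-\mu_n)/\beta_n\dto Z$ with $Z$ stable of index $p\ge1$. The distribution function $F$ of $Z$ is a homeomorphism of $\Rb$ onto $[0,1]$. So at continuity points of $H$,
\[
 \delta_n(x):=\frac{V(m+a_nx)-\mu_n}{\beta_n}\to\delta(x):=F^{-1}(H(x)).
\]
There are continuity points $0<x_1<x_2$ at which $\delta$ has distinct finite values. For $\lambda$ near $1$, use Lemma \ref{incr} to choose $n'$ with $a_{n'}/a_n\to\lambda$. Then
\[
 \delta_n(xa_{n'}/a_n)=\frac{\beta_{n'}}{\beta_n}\,\delta_{n'}(x)+\frac{\mu_{n'}-\mu_n}{\beta_n}.
\]
Evaluation at $x_1$ and $x_2$ shows that, along a subsequence, the two coefficients have limits $A_\lambda\in(0,\infty)$ and $B_\lambda\in\R$. By right continuity,
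\begin{equation}\label{fe}
 \delta(\lambda x)=A_\lambda\delta(x)+B_\lambda\qquad\forall\,x\in\R .
\end{equation}
Iteration gives such a relation for every $\lambda>0$. In particular $\delta$ is finite on $(0,\infty)$. Apply Lemma \ref{affine} to $\delta(e^u)$ and absorb its constants into $\mu_n$, $\beta_n$ and $Z$. We obtain that either $\delta(x)=x^\alpha$ for all $x>0$, with $\alpha>0$, or $\delta(x)=\log x$ for all $x>0$.

Put $D(t)=V(m+t)-V(m+t/2)$, so that $V(m+t)=\sum_{i\ge0}D(2^{-i}t)$. The convergence $\delta_n\to\delta$ is locally uniform on $(0,\infty)$, and $a_{n+1}/a_n\to1$. Hence, as $t\downarrow0$, $D(t/2)/D(t)$ tends to $2^{-\alpha}$ in the power case and to $1$ in the logarithmic case.

In the power case, $V(m+a_n)\sim D(a_n)/(1-2^{-\alpha})\sim\beta_n$. Thus $\mu_n/\beta_n\to0$ and $M_n/\beta_n\dto Z$, so $Z$ is strictly stable. Equation \eqref{fe} now reads $\delta(\lambda x)=\lambda^\alpha\delta(x)$. Since $\delta(-\infty)=-\infty$, we get $\delta(-x)=-(x/r_-)^\alpha$ for $x>0$, with some $r_-\in[0,\infty)$. This is (I).

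In the logarithmic case, $V(m+a_n)/D(a_n)\to\infty$, so $\mu_n/\beta_n\to\infty$. For $p>1$ one may center at the mean \cite[XVII.5]{Feller}, which would make $\mu_n/\beta_n$ bounded. So $p=1$. By Lemma \ref{frame}(b), $\mu_n=\mu(n\beta_n)+O(\beta_n)$, and $\E\xi=0$ gives
\begin{equation}\label{mub}
 \mu(b)=\int_b^\infty\big(\PP(\xi<-x)-\PP(\xi>x)\big)\,dx .
\end{equation}
If $q_+>q_-$, the integrand is eventually negative by the tail balance condition for stable attraction. This contradicts $\mu_n/\beta_n\to\infty$. So (II) holds.

\textbf{Case 2}: $H$ takes at most one value in $(0,1)$ on each open half-line. As $Y$ is not constant, we may assume by reflection that it takes such a value $\rho$ on $(0,\infty)$. Lemma \ref{onevalue} gives $\PP(M_n\le0)\to\rho$ and an $r_+>0$ such that $H=\rho$ on $(0,r_+)$ and $H(r_+)=1$.

On $(-\infty,0)$, either $H=0$ and we put $r_-=0$, or the reflected lemma shows that $H$ jumps from $0$ to the same $\rho$ at some point $-r_-$. Lemma \ref{onevalue} also gives the infinite limits in (III). The zero limits follow from Lemma \ref{edge} with $\mu_j=0$, and from its reflection.

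Finally, the three classes of laws are disjoint. Those in (I) and (II) have infinite support, and those in (I) charge both $(-\infty,0]$ and $[0,\infty)$, while those in (II) do not.
\end{proof}

The last sentence of Theorem \ref{thm1} is Proposition \ref{attain} below.

\section{Proof of Theorem \ref{thm2}}\label{s3}

We assume the hypotheses of Theorem \ref{thm2} and show that $\LL$ consists of a single measure, which has $\kappa_\pm=0$ and belongs to a stable law. This suffices. Indeed, if $nQ(b_n)=1$, then $(n,\mu(b_n),b_n/n)$ is a frame, so $\xi$ is attracted to that law. Integrability of $\xi$ forces $p\ge1$.

Fix $u_1<u_2$ with $1>G(u_1)>G(u_2)>0$. Call a sequence $n_j\to\infty$ \emph{slow} if $c_{sn_j}-c_{n_j}\to0$ for all $s\in2^{\mathbb Z}$.

\begin{lemma}\label{slow}
(a) Let $(n_j)$ be slow and $z_j-c_{n_j}\to0$. Put $\mu_j=v(z_j+u_1)$ and $\beta_j=v(z_j+u_2)-\mu_j$. Then a subsequence of $(n_j,\mu_j,\beta_j)$ is a frame with $\kappa_\pm=0$ for which $L_1$ has support $\R$.

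(b) $G(u)>0$ for all $u$.
\end{lemma}

\begin{proof}
(a) For $s\in2^{\mathbb Z}$ we have $\PP(0<Y_{j,s}\le1)\to G(u_1)-G(u_2)$. So Lemma \ref{frame}(c) provides the frame. It satisfies $\PP(L_s/s\le0)\ge1-G(u_1)$ and $\PP(L_s/s\ge1)\ge G(u_2)$ for these $s$. Hence $L_s/s$ has no constant limit as $s\to0$, and (L2) gives the claim.

(b) Suppose that $G$ has a first zero $u^*$. By Lemma \ref{incr}, every sequence is slow. Take a frame as in (a). Choose $w>0$ so small that $1>G(u_1-w)>G(u_2-w)$, and choose $u_3\in(u^*,u^*+w)$. Put $y_j=(v(z_j+u_3)-\mu_j)/\beta_j$. Since $\PP(Y_{j,1}>y_j)\to0$ and $L_1$ is unbounded above, $y_j\to\infty$.

Now choose $n_j'$ with $c_{n'_j}-z_j\to w$. Part (a), applied with $z_j+w$ and $u_i-w$, shows that $(M_{n_j'}-\mu_j)/\beta_j$ has a tight subsequence. But this variable exceeds $y_j$ with probability tending to $G(u_3-w)>0$, a contradiction.
\end{proof}

Define
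\[
 \eta(t)=\inf\{u:G(u)\le e^{-t}\},\qquad f(y)=\inf\{z:v(z)\ge y\}\in\Rb .
\]
The function $\eta$ is non-decreasing, finite for large $t$, and unbounded by Lemma \ref{slow}(b). Comparing $y_j$ with $v(c_{n_j}+u)$ for $u<\eta(t)$ and for $u>\eta(t)$, we get from \eqref{H}
\begin{equation}\label{quant}
\begin{aligned}
 \limsup T_{n_j}(y_j)<e^{-t}\ &\Longrightarrow\ \liminf\,(f(y_j)-c_{n_j})\ge\eta(t),\\
 \liminf T_{n_j}(y_j)>e^{-t}\ &\Longrightarrow\ \limsup\,(f(y_j)-c_{n_j})\le\eta(t).
\end{aligned}
\end{equation}

The next lemma identifies the positive jumps of every subsequential limit.

\begin{lemma}\label{power}
Every frame has $\Pib(x)=\lambda x^{-p}$ for all $x>0$, with some $\lambda\ge0$ and $p\in[0,2)$.
\end{lemma}

\begin{proof}
Assume $\Pib\not\equiv0$, and put $g(y)=-\log(e^y\,\Pib(e^y))\in(-\infty,\infty]$. This function is finite near $-\infty$. Its arguments below are taken outside the countable set where $e^y$ is an atom of $\Pi$. Put $f_j(t)=f(\mu_j+\beta_je^t)$.

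Let $s=e^{y-t}$. By Lemma \ref{frame}(a) and (L1), the upper and lower limits in $j$ of $\PP(Y_{j,s}>e^t)$ are both
\[
 s\big(\Pib(e^y)+o(1)\big)=e^{-t}\big(e^{-g(y)}+o(1)\big)\qquad(t\to\infty).
\]
So by \eqref{quant}, for fixed $y$ and $a$ and all large $t$,
\begin{equation}\label{star}
\begin{aligned}
 \liminf_j\,\big(f_j(t)-c_{e^{y-t}n_j}\big)&\ge\eta(t+a)\quad\text{if }a<g(y),\\
 \limsup_j\,\big(f_j(t)-c_{e^{y-t}n_j}\big)&\le\eta(t+a)\quad\text{if }a>g(y).
\end{aligned}
\end{equation}

If $g$ is constant, the lemma holds with $p=1$. Otherwise there are $y,z$ with $e^{y-z}$ rational and reals $a,a'$ with $g(z)<a'<a<g(y)$. By \eqref{star} and Lemma \ref{incr}, $\eta(t+a)-\eta(t+a')$ is bounded for large $t$. So Lemma \ref{average} applies to $\eta$.

Let $d>0$, and let $g(y)$, $g(z)$ and $g(z+d)$ be finite. The pairs $(t,y)$ and $(t+d,y+d)$ lead to the same sample size in \eqref{star}, so the $c$-terms cancel on subtraction. We bound $f_j(t+d)-f_j(t)$ from below using $y$, and from above using $z$. For $a<g(y+d)$, $\epsilon>0$ and all large $t$ this gives
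\[
 \eta(t+d+a)-\eta(t+g(y)+\epsilon)\le\eta(t+d+g(z+d)+\epsilon)-\eta(t+g(z)-\epsilon).
\]
Integrate in $t$ up to $N$, divide by $\eta(N)$, and let $N\to\infty$. Since $a$ and $\epsilon$ are arbitrary, Lemma \ref{average} yields
\[
 g(y+d)-g(y)\le g(z+d)-g(z).
\]
Taking $z$ very negative shows that $g$ is finite everywhere. By symmetry equality holds, and by right continuity it holds for all $y$ and $z$. So the monotone function $g(y)+y$ is affine. Its slope $p$ is non-negative, and $p<2$ because $\nu$ is finite.
\end{proof}

In particular, no element of $\LL$ has an atom in $(0,\infty)$. So for each $x>0$, $\Pib(x)$ is a continuous function on $\LL$, and $\PP(\xi>xb_j)/Q(b_j)\to\Pib(x)$ whenever $b_j\to\infty$ and $\nu_{b_j}\to\nu$.

Call a frame, or its measure, \emph{light} if $\nu\ne0$ and $\Pib\equiv0$. For a light frame $Y_s$ takes values in $[-\infty,\infty)$, and for $\theta>0$ we have $\E e^{\theta sY_s}=e^{s\Psi(\theta)}$, where
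\begin{equation}\label{Psi}
 \Psi(\theta)=-\kappa_-+d\theta+\tfrac12\nu(\{0\})\theta^2+\int_{(-\infty,0)}\big(e^{\theta x}-1-\theta(x\vee-1)\big)\,\Pi(dx)
\end{equation}
for some real $d$.

\begin{lemma}\label{light}
If $(n_j,\mu_j,\beta_j)$ is a light frame, then $(n_j)$ is not slow, and $\eta(t)=O(\log t)$.
\end{lemma}

\begin{proof}
Since $e^{Y_1}$ is not constant, there is $y=\Psi(1)+\epsilon$ with $\epsilon>0$ and $\PP(Y_1>y)>0$. Choose $u$ with $G(u)<\PP(Y_1>y)$. Eventually $v(c_{n_j}+u)>\mu_j+\beta_jy$. By Markov's inequality,
\[
 \limsup_jT_{sn_j}(v(c_{n_j}+u))\le\PP(Y_s\ge y)\le e^{-\epsilon s}.
\]
For a slow sequence the left side would equal $G(u)>0$ for all $s=2^i$, which is impossible. With $B=\sup_n|c_{2n}-c_n|$, the same bound gives $G(u+iB)\le\exp(-\epsilon2^i)$ for $i\in\mathbb N$. Hence $\eta(\epsilon2^i)\le u+iB$.
\end{proof}

\subsection*{Case A: some element of $\LL$ charges $(0,\infty)$}

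Fix any such element and a frame for it. Then $\Pib(x)=\lambda x^{-p}$ with $\lambda>0$ and $0<p<2$. By Helly's theorem we may assume that
\[
 (v(c_{n_j}+u)-\mu_j)/\beta_j\to\delta(u)
\]
at the continuity points of a non-decreasing, right continuous $\delta:\R\to\Rb$.

For $w\in\R$ choose $n_j^w$ with $c_{n_j^w}-c_{n_j}\to w$, taking $n_j^0=n_j$. Let $Y^w$ be a subsequential limit in law, in $\Rb$, of $(M_{n_j^w}-\mu_j)/\beta_j$. By \eqref{H}, for all but countably many $u$,
\begin{equation}\label{sand}
 \PP\big(Y^w>\delta(u+w)\big)\le G(u)\le\PP\big(Y^w\ge\delta(u+w)\big).
\end{equation}

\emph{Step 1: all $Y^w$ have tail index $p$.} The variable $Y^0$ is unbounded above and never equals $+\infty$. As $G>0$ and $G(\infty)=0$, \eqref{sand} gives $\delta<\infty$ and $\delta(\infty)=\infty$. For general $w$ it then gives $\PP(Y^w\in\R)>0=\PP(Y^w=\infty)$. By Lemma \ref{frame}(b), $Y^w$ comes from a frame with $\kappa_+=0$.

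By Lemmas \ref{power} and \ref{density} there are two possibilities. Either $\E\exp(Y^w)<\infty$, and we put $p_w=\infty$. Or $\PP(Y^w>y)\sim C_wy^{-p_w}$ with $C_w>0$ and $0<p_w<2$. In both cases $-\log G(u)/\log\delta(u+w)\to p_w$ as $u\to\infty$. Since $p_0=p$,
\[
 \frac{\log\delta(u)}{\log\delta(u+w)}\to\frac{p_w}{p}.
\]
This limit is never zero, and comparison with $-w$ shows that it is never infinite. It is therefore a multiplicative function of $w\in\R$ bounded by $2/p$, and hence equal to $1$.

\emph{Step 2: uniformity in $w$.} We now have $G(u)\sim C_w\delta(u+w)^{-p}$, so $G(u+1)/G(u)\to C_0/C_1>0$. Thus $\liminf\eta(t)/t>0$. By Lemma \ref{light}, $\LL$ has no light element. By compactness there is a constant $C$ with $Q(b)\le C\,\PP(\xi>b)$ for all large $b$. Hence every frame satisfies
\begin{equation}\label{dom}
 \frac{\nu(\{0\})}{x^2}+\int\Big(1\wedge\frac{z^2}{x^2}\Big)\Pi(dz)\le C\,\Pib(x)\qquad\forall\,x>0 .
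\end{equation}
Letting $x\to\infty$ shows that the frame of $Y^w$ has $\kappa_-=0$. So we can write
\[
 Y^w\deq d_w+\ell_w(Z_p+R_w),\qquad\ell_w>0 .
\]
Here $Z_p$ is as in Lemma \ref{density}, and $R_w$ is an independent infinitely divisible variable with an exponent of the form \eqref{Psi} in which $d=\kappa_-=0$. For the characteristics of $R_w$, the left side of \eqref{dom} is at most $Cx^{-p}$. So the family $(R_w)$ is tight, and $\sup_w\E e^{R_w}<\infty$.

\emph{Step 3: the form of $\delta$.} Since $Y^w$ is real and has no atoms, \eqref{sand} and right continuity give $G(u)=\PP(Y^w>\delta(u+w))$ for all $u$ and $w$. In particular $\delta$ is real-valued. By Lemma \ref{density}, the function $z\mapsto\PP(Z_p+R_w>z)^{-1/p}$ is asymptotic to $z$ and its derivative tends to $1$ as $z\to\infty$, both uniformly in $w$. Therefore, as $u\to\infty$,
\[
 \delta(u+w+d)-\delta(u+w)=\ell_w\big[G(u+d)^{-1/p}-G(u)^{-1/p}\big](1+o(1)),
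\]
uniformly in $w\in\R$ and $d>0$. Put $w=z-u$ with $z$ fixed. For each $d$ the bracket is positive for arbitrarily large $u$, so $\delta$ is strictly increasing. Moreover
\[
 \frac{\delta(z+d)-\delta(z)}{\delta(z+1)-\delta(z)}=\lim_{u\to\infty}\frac{G(u+d)^{-1/p}-G(u)^{-1/p}}{G(u+1)^{-1/p}-G(u)^{-1/p}}
\]
does not depend on $z$. Thus every translate of $\delta$ is an affine function of $\delta$ on each half-line $[z,\infty)$, and hence on $\R$. By Lemma \ref{affine}, $\delta(u)=A+Bu$ or $\delta(u)=A+Be^{\theta u}$, with $B,\theta>0$.

\emph{Step 4: stability.} Let $L$ be the process of the original frame. For $k\in\mathbb N$ let $w_k$ be a limit point of $c_{kn_j}-c_{n_j}$, which is finite by Lemma \ref{incr}. As in \eqref{sand},
\[
 \PP\big(L_k/k>\delta(u+w_k)\big)=G(u)=\PP\big(L_1>\delta(u)\big)\qquad\forall\,u .
\]
If $\delta$ is linear, then $L_k/k\deq L_1+Bw_k$ for all $k$, so $L_1$ is $1$-stable.

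Otherwise put $Z_s=(L_s-As)/B$. Then $Z_k^+\deq ke^{\theta w_k}Z_1^+$. By Lemma \ref{density}, $\PP(Z_k>y)\sim k\PP(Z_1>y)\sim k\lambda(By)^{-p}$, which forces $ke^{\theta w_k}=k^{1/p}$. Hence for each $k$ the random walks $(Z_{kn})_n$ and $(k^{1/p}Z_n)_n$ have the same one-dimensional laws on $(0,\infty)$. By Kwa\'snicki's theorem (L4), $Z_k\deq k^{1/p}Z_1$. So $Z_1$ is strictly $p$-stable.

\emph{Step 5: $G$ determines the stable type.} In the linear case $G(u)=\PP(L_1>A+Bu)$ decays like $1/u$, and it determines the type of $L_1$.

In the other case $G(u)=\PP(Z_1>e^{\theta u})$ decays like $e^{-p\theta u}$. So $G$ determines which case occurs, the product $p\theta$, and hence the law of $W=(Z_1^+)^p$. If $\PP(W=0)>0$, the density of $Z_1$ is positive and continuous at $0$, and $\PP(0<W\le x)$ is of exact order $x^{1/p}$ as $x\downarrow0$. If $\PP(W=0)=0$, then $\log\E[W^{-k}]\sim(1-p)k\log k$ by (L5). Either way $G$ determines $p$ and $\PP(Z_1>0)$. These two numbers determine a strictly stable law up to scale.

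Stable laws of the same type have proportional L\'evy measures, and the elements of $\LL$ have mass one. So exactly one element of $\LL$ charges $(0,\infty)$. It forms the open subset $\{\Pib(1)>\Pib(2)\}$ of the connected set $\LL$, and so it is the only element. This finishes Case A.

\subsection*{Case B: no element of $\LL$ charges $(0,\infty)$}

\emph{Step 1: all elements are light.} If all had $\kappa_+>0$, then $\PP(\xi>2b)/\PP(\xi>b)\to1$, contradicting $\E|\xi|<\infty$. So one element is light, and $\eta(t)=O(\log t)$ by Lemma \ref{light}.

Suppose that another element has $\kappa_+>0$. For its frame, \eqref{star} holds with $g(y)=-y-\log\kappa_+$. Let $i\in\mathbb N$ and $A_i=i+1+|\log\kappa_+|$. For all large $t$ and all integers $|k|\le i$ we get
\[
 \limsup_j\big|c_{2^ke^{-t}n_j}-c_{e^{-t}n_j}\big|\le\eta(t+A_i)-\eta(t-A_i).
\]
Since $\eta(t)=o(t)$, the right side is below $1/i$ for some such $t=t_i$. If $j_i$ grows fast enough, the sequence $\lfloor e^{-t_i}n_{j_i}\rfloor$ is slow. By Lemma \ref{slow}(a), a subsequence carries a frame with $\nu\ne0$ and $\kappa_+=0$. In Case B that frame is light, contradicting Lemma \ref{light}.

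\emph{Step 2: there is $\gamma>0$ such that $c_n-c_{sn}\to\gamma\log s$ for all $s>0$.} Fix a limit point $\gamma\in[0,\infty)$ of $\eta(t)/\log t$. Fix $s>0$ and $\epsilon\in(0,1/8)$, and suppose that $c_{n_j}-c_{sn_j}\to\Delta\in\Rb$.

Put $\chi(z)=1-(1+z)e^{-z}$. The ratio $\chi(|x|)/(1\wedge x^2)$ extends to a positive continuous function on $\Rb$. Given $t>0$, choose $b_j$ with $n_j\E\chi(|\xi|/b_j)=t$ for large $j$, and put $\beta_j=b_j/n_j$ and $\mu_j=\mu(b_j)$. A subsequence is a light frame. From \eqref{Psi} and $z^2e^{-z}\le2\chi(z)$ we obtain
\[
 \Psi'(1)-\Psi(1)=t,\qquad\Psi''(1)\le2t .
\]
Let $y=\Psi'(1)-\epsilon t$ and $r\in\{1,s\}$. Under the measure with density $\exp(rY_r-r\Psi(1))$, the variable $Y_r$ has mean $\Psi'(1)$ and variance at most $2t/r$. Chebyshev's inequality under that measure and Markov's inequality under $\PP$ give
\[
 e^{-r(1+\epsilon)t}\Big(1-\frac2{r\epsilon^2t}\Big)\le\PP(Y_r>y)\le\PP(Y_r\ge y)\le e^{-r(1-\epsilon)t}.
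\]
Apply \eqref{quant} to $y_j=\mu_j+\beta_jy$ at both sample sizes and subtract. For all large $t$,
\[
 \eta\big(s(1-2\epsilon)t\big)-\eta\big((1+2\epsilon)t\big)\le\Delta\le\eta\big(s(1+2\epsilon)t\big)-\eta\big((1-2\epsilon)t\big).
\]
So $\Delta$ is finite. The left inequality for $s=2$ shows that Lemma \ref{average} applies to $\eta\circ\exp$. Integrate against $dt/t$ up to $N$, divide by $\log N$, and let $N\to\infty$ along a sequence with $\eta(N)/\log N\to\gamma$. Letting $\epsilon\to0$ gives $\Delta=\gamma\log s$. Finally $\gamma>0$, because light frames are not slow.

\emph{Step 3: stability.} Take an element of $\LL$ other than the unit mass at $-\infty$, and a frame for it. Its exponent $\Psi$ is strictly convex. Let $y$ lie in the open interval $\Psi'((0,\infty))$. Exponential tilting shows that $\PP(Y_s>y)>0$ for all $s$, and Markov's inequality shows that $\PP(Y_s\ge y)\to0$ as $s\to\infty$. By \eqref{quant} for one large $s$, and by Step 2, $f(\mu_j+\beta_jy)-c_{n_j}$ has a finite limit point $u$.

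By (L3), $\PP(Y_s=y)=0$ for almost every $s$. So \eqref{H} and Step 2 give
\begin{equation}\label{pos}
 \PP(Y_s>y)=G(u+\gamma\log s)\quad\text{for almost all }s>0 .
\end{equation}
For $q>0$ let $\Phi(q)$ be the positive root $\theta$ of $\Psi(\theta)-y\theta=q$. Applying (L3) to $L_s-ys$, with $q+\kappa_-$ in place of $q$, gives
\begin{equation}\label{laplace}
 \int_0^\infty e^{-qs}\,\PP(Y_s>y)\,ds=\frac{\Phi'(q)}{\Phi(q)} .
\end{equation}

Mark a second choice of element, frame and $y$ by stars. By \eqref{pos} there is $J>0$ with $\PP(Y_s>y)=\PP(Y^*_{Js}>y^*)$ for almost all $s$. By \eqref{laplace}, $\Phi^*(q/J)=A\Phi(q)$ with a constant $A>0$. Thus, for large $\theta$ and then by analyticity for all $\theta>0$,
\begin{equation}\label{scal}
 \Psi(\theta)-y\theta=J\big(\Psi^*(A\theta)-y^*A\theta\big).
\end{equation}

First use the same frame twice, fix $y^*$, and vary $y$. Then $\Psi''(\theta)=JA^2\Psi''(A\theta)$. So $A$ determines $J$, and then $y$ by \eqref{scal}. Hence uncountably many values of $A$ occur. The set of $A$ for which $\Psi''(A\,\cdot)$ is proportional to $\Psi''$ is a closed subgroup of $(0,\infty)$, so it is the whole group. Therefore $\Psi''(\theta)=C\theta^{p-2}$.

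Here $p\le2$ because $\Psi''$ is non-increasing, and $p>0$ because $\Psi(0+)=-\kappa_-$ is finite. Now $J=A^{-p}$ can be different from $1$, and $\theta\to0$ in \eqref{scal} gives $\kappa_-=0$. By uniqueness of Laplace transforms, $L$ is $p$-stable without positive jumps.

For two different elements, \eqref{scal} shows that $p$ is the same, so the two probability measures coincide. Hence $\LL$ has at most two points, and being connected it has one. This is not the unit mass at $-\infty$, for then $\PP(\xi<-b)$ would be slowly varying. The proof of Theorem \ref{thm2} is complete. \qed

\section{Domains of attraction of the limits}\label{s4}

In classes (I) and (II) the sequence $(a_n)$ can be eliminated from the conditions. Let $V^{-1}(y)=\inf\{t:V(t)\ge y\}$. The cases not listed below follow by reflection.

\begin{corollary}
Let the assumptions of Theorem \ref{thm1} hold.

(a) Condition (I) with $r_+>0$ holds for some $(a_n)$ and $Y$ if and only if all of the following are true: $M_n/\beta_n$ has a non-constant limit in law for some $\beta_n>0$; $m$ is the only zero of $V$; and, as $t\downarrow0$, $V(m+t)$ is regularly varying with positive index and $V(m+t)/V(m-t)$ has a finite limit. One may take $a_n=V^{-1}(\beta_n)-m$.

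(b) Condition (II) with $\varepsilon=1$ holds for some $(a_n)$ and $Y$ if and only if $(M_n-\mu_n)/\beta_n$ has a non-constant limit in law for some $\mu_n,\beta_n>0$, and there is a function $g$, positive near $0$, with
\[
 \lim_{t\downarrow0}\frac{V(m+tx)-V(m+t)}{g(t)}=\log x\quad\forall\,x>0,\qquad g\big(V^{-1}(\mu_n)-m\big)\sim\beta_n .
\]
One may take $a_n=V^{-1}(\mu_n)-m$.
\end{corollary}

\begin{proof}
For necessity, $a_{n+1}/a_n\to1$ and monotonicity let us pass from $t=a_n$ to arbitrary $t\downarrow0$. In (b) take $g(t)=(V(m+t)-V(m+t/2))/\log2$, and note that $V^{-1}(\mu_n)-m\sim a_n$.

For sufficiency, the law of large numbers gives $\beta_n\to0$ and $\mu_n\to0$, so $a_n\to0$. The definition of $V^{-1}$ gives $V(m+a_n)\sim\beta_n$ in (a) and $V(m+a_n)=\mu_n+o(\beta_n)$ in (b). The required limits for $V$ follow. The limit $Z$ is stable, and the restrictions on it follow as in Case 1 of Section \ref{s2}.
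\end{proof}

\begin{proposition}\label{attain}
Every law in (I)--(III) is a limit in \eqref{conv} for a model with $l=1$ that satisfies the assumptions of Theorem \ref{thm1}.
\end{proposition}

\begin{proof}
Let $V$ be an increasing homeomorphism of $\R$ with $V(0)=0$, let $X_1$ be real, centered and non-degenerate, and put $h(x,t)=\int_0^tV(s)\,ds-xt$. The assumptions hold with $m=0$ and $\xi=X_1$, and $m_n=V^{-1}(M_n)$. It suffices to specify $V$ near $0$.

For index one we use centered laws which, for large $x$, satisfy
\[
 \PP(\xi>x)=\frac q{x\log^2x},\qquad\PP(\xi<-x)=\frac q{x\log^2x}+\frac{kd}{x\log^{k+1}x}.
\]
Put $\beta_n=\log^{-2}n$ and $\mu_n=\mu(n\beta_n)$. By \eqref{mub}, $\mu_n=(d+o(1))\log^{-k}n$. For each choice of parameters below, $(M_n-\mu_n)/\beta_n$ has a $1$-stable limit.

\emph{Class (I).} For $p>1$ take $\xi\deq Z$ and $\beta_n=n^{1/p-1}$. For $p=1$ take $k=2$, $q>0$ and $d\in\R$. The limits of $M_n/\beta_n$ are then the Cauchy laws of all scales and locations, that is, all strictly $1$-stable laws. For $t>0$ put $V(\pm t)=\pm(t/r_\pm)^\alpha$, or $V(\pm t)=\pm t^{\alpha/2}$ if $r_\pm=0$. Take $a_n=\beta_n^{1/\alpha}$.

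\emph{Class (II).} The choice $k=1$, $q\ge0$, $d>0$ gives $q_+=q$ and $q_-=q+d$. The choice $k=3/2$, $q,d>0$ gives $q_+=q_-=q$. Let $\tau=k/(2-k)$, let $V(t)=(\log(1/t))^{-\tau}$ for small $t>0$, and let $a_n=\exp(-\mu_n^{-1/\tau})$. Then
\[
 \frac{V(a_nx)-\mu_n}{\beta_n}\to\tau d^{1+1/\tau}\log x\qquad(x>0).
\]
So we obtain a limit $e^Z$ for each ratio $q_+/q_-\in[0,1]$. Replacing $V(t)$ by $V(at^b)$ for $t>0$, with $a,b>0$, changes the location and scale of $Z$ at will. Reflection gives $\varepsilon=-1$.

\emph{Class (III).} The Cauchy examples realize every $\rho\in(0,1)$. For small $t>0$ put $V(\pm t)=\pm e^{-r_\pm/t}$, or $V(\pm t)=\pm t$ if $r_\pm=0$. Take $a_n=1/\log(1/\beta_n)$. Then $|V(\pm a_nx)|/\beta_n$ tends to $0$ for $0<x<r_\pm$ and to $\infty$ for $x>r_\pm$, which gives \eqref{conv2}.
\end{proof}

\section{Examples in statistics}\label{s5}

\begin{example}[\textbf{location and scale}]
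Let $h(\mathbf x,t)=\phi(t-k(\mathbf x))$, where $\phi$ is convex and coercive and $D^+\phi(u+1)-D^+\phi(u)$ is bounded in $u$. This covers quantiles, expectiles, and $L_r$-estimators with $1\le r\le2$. Condition (A4) holds automatically. So for $l=1$, Theorem \ref{thm1} needs no moment condition beyond (A0), which is what defines $V$.

Now let $l=2$, and let $k(x,y)=(x+y)/2$ or $k(x,y)=|x-y|$. These kernels give estimators of Hodges--Lehmann type and, for instance, Gini's mean difference. Here
\[
 |K(x,y)-K(x,0)-K(0,y)|\le C\big(1+|x|\wedge|y|\big).
\]
Since $(|x|\wedge|y|)^2\le|x||y|$, the score is additive up to a square integrable term whenever $\E|X_1|<\infty$. So a first moment of the data gives (A0), (A2$^*$) and (A4).
\end{example}

\begin{example}[\textbf{the exponent $4/3$ is sharp}]
Let $1<r<4/3$ and $X_i=(N_i,A_i,B_i)$ with independent components, where $N_i$ is standard normal and $A_i,B_i$ are symmetric $r$-stable. Let $l=2$ and $h=(t-k)^2/2$, with
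\[
 k(X_1,X_2)=N_1+N_2+A_1B_2+A_2B_1 .
\]
Then (A0), (A1), (A3) and (A4) hold with $m=0$, and the variable in (A2$^*$) has all moments of order below $r$. We have
\[
 m_n=\frac2n\sum_iN_i+\frac2{n(n-1)}\Big(\sum_iA_i\sum_iB_i-\sum_iA_iB_i\Big),
\]
so $n^{2-2/r}m_n\dto Y=2A_1B_1$. This limit has all moments of order below $r$, and $x^r\PP(|Y|>x)\to\infty$ by Fatou's lemma. It has no atoms and takes both signs, so it could only belong to class (I). But a law in (I) has either all moments or a tail asymptotic to a multiple of a power. So $Y$ is in none of the classes.
\end{example}

\begin{example}[\textbf{the exponent $2$ in (A4) is sharp}]
Let $1<r<2$, $l=1$ and $X_1=(N,W)$, with $N$ standard normal and $W$ independent and uniform on $(-1,1)\setminus\{0\}$. Define $h$ by $h(\cdot,0)=0$ and
\[
 D^+h(X_1,t)=t+N+|W|^{-1/r}\big(1_{\{W\le t\}}-1_{\{W\le0\}}\big).
\]
Then (A0)--(A3) hold with $m=0$, and the increments in (A4) have all moments of order below $r$. For $x>0$, a single $W_i\in(0,x/n]$ contributes at least $(n/x)^{1/r}$ to $nD^+U_n(x/n)$, which dominates $\sum_iN_i$. Hence $\PP(nm_n>x)\to\frac12e^{-x/2}$, and by symmetry the limit is a Laplace law. To be in class (I) it would need a normal $Z$. Its tails would then force $\alpha=1/2$, and its behaviour at zero would force $\alpha=1$. So it too is in none of the classes.
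\end{example}

\section{Appendix}

We use the following published facts. In (L1)--(L3), $L$ is a real L\'evy process with L\'evy measure $\Pi$.
\begin{itemize}
\item[(L1)] If $x>0$ is not an atom of $\Pi$, then $\PP(L_s>x)/s$ and $\PP(L_s\ge x)/s$ tend to $\Pi((x,\infty))$ as $s\downarrow0$ \cite[Corollary 8.9]{Sato}.
\item[(L2)] If $L$ has bounded variation, then $L_s/s$ tends to the drift as $s\downarrow0$. Otherwise $L_1$ has support $\R$. If $L_1$ is bounded above, then $L$ is a linear drift minus a driftless subordinator \cite[Theorems 43.20, 24.10 and 24.7]{Sato}.
\item[(L3)] Let $L$ have no positive jumps and non-monotone paths. For $q>0$ let $\Phi(q)$ be the positive root of $\log\E e^{\theta L_1}=q$. Then $\int_0^\infty e^{-qs}\PP(L_s\in\cdot)\,ds$ is absolutely continuous on $\R$, with density $\Phi'(q)e^{-\Phi(q)x}$ for $x>0$ \cite[Corollary 8.9]{Kyp}.
\item[(L4)] If two random walks $(S_n)$ and $(S_n')$ started at $0$ satisfy $\PP(S_1>0)>0$ and $S_n^+\deq(S_n')^+$ for all $n$, then $S_1\deq S_1'$ \cite{Kw}.
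\item[(L5)] Stable densities are bounded, continuous, and positive in the interior of their support. The support is $\R$ if $p\ge1$. If the L\'evy measure gives mass $x^{-p}$ to $(x,\infty)$, the density is asymptotic to $py^{-p-1}$ as $y\to\infty$. A positive strictly $p$-stable $Z$ has $p<1$ and $\E[Z^{-pk}]=a^kk!/\Gamma(1+pk)$ for $k\in\mathbb N$, with some $a>0$ \cite[Chapter 2]{Zol}.
\end{itemize}

\begin{lemma}\label{conc}
(a) There is a constant $C$, depending only on the law of $\xi$, such that for all $n$ and $\beta\ge0$,
\[
 \sup_y\PP(y\le M_n\le y+\beta)\le C\,(nQ(n\beta))^{-1/2}.
\]
(b) If $R_n=o_\PP(n^{-1/2})$, then $\sup_y|\PP(M_n+R_n\le y)-\PP(M_n\le y)|\to0$. Either inequality may be made strict.
\end{lemma}

\begin{proof}
With $\tilde Q(b)=\E[1\wedge((\xi_1-\xi_2)/b)^2]$ in place of $Q(b)$, part (a) is Esseen's inequality \cite{Esseen}. Choose $r$ with $\PP(|\xi|\le r)\ge1/2$. Conditioning on $|\xi_2|\le r$ gives $Q(b)\le4\tilde Q(b)+2r^2/b^2$. Also $\tilde Q(b)\ge\tilde Q(1)(1\wedge b^{-2})$ and $Q\le1$. So $Q\le C\tilde Q$, which proves (a).

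For $n\ge\epsilon^{-2}$ we have $nQ(\epsilon\sqrt n)\ge\epsilon^{-2}Q(1)$. So intervals of length $\epsilon/\sqrt n$ have $M_n$-probability at most $C'\epsilon$. This gives (b).
\end{proof}

\begin{lemma}\label{frame}
(a) For every frame there is a L\'evy process $L$, with Gaussian variance $\nu(\{0\})$ and L\'evy measure $\Pi|_\R$, with the following property. Each subsequential limit $Y_s$ of $Y_{j,s}$ in $\Rb$ can be realized together with $L_s$ and Poisson variables $N_\pm$ of means $s\kappa_\pm$, the last three being independent, so that
\[
 Y_s=L_s/s\ \text{ if }N_+=N_-=0,\qquad Y_s=\pm\infty\ \text{ if }N_\pm>0=N_\mp .
\]
In (b) and (c), let $n_j\to\infty$, $\mu_j\in\R$ and $\beta_j>0$ be arbitrary.

(b) If $Y_{j,1}\dto Y$ in $\Rb$ and $\PP(Y\in\R)>0=\PP(Y=\infty)$, then a subsequence is a frame with $\kappa_+=0$.

(c) If there is $\epsilon>0$ with $\liminf_j\PP(0\le Y_{j,s}\le1)\ge\epsilon$ for $s=1,2,4,\ldots$, then a subsequence is a frame with $\kappa_+=\kappa_-=0$.
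\end{lemma}

\begin{proof}
(a) Let $r_j\to\infty$ so slowly that $n_jP_j^\pm\to\kappa_\pm$, where $P_j^\pm=\PP(\pm\xi>r_jb_j)$. Consider the sum over $i\le sn_j$ of the vectors
\[
 \Big(\big(\xi_i1_{\{|\xi_i|\le r_jb_j\}}-\mu_j\big)/b_j,\ \ 1_{\{\xi_i>r_jb_j\}},\ \ 1_{\{\xi_i<-r_jb_j\}}\Big).
\]
The definition of a frame gives convergence of their L\'evy measures, truncated means and truncated second moments. Squared truncated means are negligible, because $\mu(b_j)\to0$ and $n_j/b_j^2=O(n_jQ(b_j))$. By the classical limit theorem for null arrays the sum converges to $(L_s,N_+,N_-)$. The components are independent, since the limiting L\'evy measure lives on the coordinate axes. Each removed summand exceeds $r_jb_j$ in absolute value, which gives the assertion.

In both (b) and (c), Lemma \ref{conc}(a) shows that $n_jQ(b_j)$ is bounded. So along a subsequence $(n_j,\mu(b_j),\beta_j)$ is a frame and $(\mu(b_j)-\mu_j)/\beta_j\to d\in\Rb$. We must find $\kappa_\pm$ and show that $d$ is finite.

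(b) Choose $R$ with $\PP(Y>-R)>0$. Let $N_j$ count the $i\le n_j$ for which
\[
 \xi_i>r_jb_j\quad\text{and}\quad\sum_{k\le n_j,\,k\ne i}\xi_k>n_j\mu_j-Rb_j .
\]
Then $\liminf\E N_j\ge\kappa_+\PP(Y>-R)$, and $\E N_j^2$ is bounded. On $\{N_j>0\}$ we have $Y_{j,1}>r_j-R$. If $\kappa_+>0$, the Cauchy--Schwarz inequality would give $\PP(Y=\infty)>0$. So $\kappa_+=0$. By (a), $d=\infty$ would give $\PP(Y=\infty)>0$, and $d=-\infty$ would give $Y=-\infty$ a.s.

(c) By Lemma \ref{conc}(a), $\limsup_jsn_jQ(sb_j)\le C^2/\epsilon^2$. Hence $\kappa_++\kappa_-\le C^2/(\epsilon^2s)$ for arbitrarily large $s$, so $\kappa_\pm=0$. By (a), $(M_{n_j}-\mu(b_j))/\beta_j$ is tight, and therefore $d$ is finite.
\end{proof}

\begin{lemma}\label{density}
For $0<p<2$ let $Z_p$ be a fixed stable variable without negative jumps whose L\'evy measure gives mass $x^{-p}$ to $(x,\infty)$. Let $R$ be independent of $Z_p$ and range over a tight family with $\sup\E e^R<\infty$. Then the density of $Z_p+R$ is asymptotic to $py^{-p-1}$ as $y\to\infty$, uniformly in $R$.
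\end{lemma}

\begin{proof}
The density is $\E[\varphi(y-R)]$, where $\varphi$ is the density of $Z_p$. The event $\{R>y/2\}$ contributes $O(e^{-y/2})$. On its complement $y^{p+1}\varphi(y-R)$ is bounded by (L5), and it tends to $p$ uniformly for $R$ in bounded sets. Tightness finishes the proof.
\end{proof}

\begin{lemma}\label{average}
Let $\eta$ be real and non-decreasing near $\infty$, with $\eta(t+d)-\eta(t)$ bounded there for some $d>0$. Then for all real $a,a'$ and each fixed large $t_0$,
\[
 \int_{t_0}^N\big(\eta(t+a)-\eta(t+a')\big)\,dt=(a-a')\eta(N)+O(1)\qquad(N\to\infty).
\]
\end{lemma}

\begin{proof}
Up to a constant, the integral equals $\int_{a'}^a\eta(N+z)\,dz$. For bounded $z$, $\eta(N+z)-\eta(N)$ is bounded.
\end{proof}

\begin{lemma}\label{affine}
Let $\delta:\R\to\R$ be non-decreasing with $\delta(\infty)=\infty$. Suppose that for each $w$ there are $A_w,B_w$ with $\delta(\cdot+w)=A_w\delta+B_w$. Then $\delta(u)=A+Bu$ or $\delta(u)=A+Be^{\theta u}$, with $B,\theta>0$.
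\end{lemma}

\begin{proof}
This is the classical equation of extreme value theory. The coefficients are unique and measurable in $w$, and $A_w>0$. They satisfy $A_{w+w'}=A_wA_{w'}$ and $B_{w+w'}=A_wB_{w'}+B_w$. So $A_w=e^{\theta w}$. If $\theta=0$, then $B_w=Bw$. Otherwise symmetry in $w$ and $w'$ gives $B_w=A(1-e^{\theta w})$. Now use $\delta(w)=A_w\delta(0)+B_w$. The signs follow from $\delta(\infty)=\infty$.
\end{proof}

\end{document}
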